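\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Convergence of repeated classification via a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashimoto, Yadlowsky and Duchi proved that a function can be minimized at a
linear rate by repeatedly downweighting the points that a classifier rejects.
We prove their main convergence theorem by following the probability of a
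single point through a single round and summing over rounds. The proof takes a
few lines, cites no other result, and at least doubles the coefficient of the
number of rounds.

We also derive their guarantee for selective classifiers. As printed, that
guarantee fails on a three-point domain because of ties at the median. It holds,
at the improved rate, once ties are cut and the best point of each batch is
spared.
\end{abstract}

\section{Introduction}

Suppose that we wish to minimize $f:\X\to\R$ over a finite set $\X$, and that we
may evaluate $f$ in $T$ rounds, on a batch of $n$ points at a time. Hashimoto,
Yadlowsky and Duchi~\cite{HYD18} draw each batch from a distribution, train a
classifier to recognize the worse half of the batch, and move probability away
from the points that the classifier rejects.

Their main theorem~\cite[Thm.~1]{HYD18} says that if every round rejects a fixed
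fraction of the current distribution, then the probability of a rarely rejected
point grows exponentially. Their optimization guarantees for selective, agnostic
and bootstrap classifiers all rest on it. We give a direct proof.

\subsection{Problem statement and approach}

A classifier is a function $h:\X\to[0,1]$, with $h(x)=1$ meaning that $x$ is cut.
Algorithm~\ref{alg:main} describes the method. For even $n$, a median is any
number in the closed interval between the two middle values. Logarithms are
natural.

\begin{algorithm}[ht]
\caption{The reweighting scheme of \cite{HYD18}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Objective $f$, finite set $\X$, step size $\eta\in[0,1/2]$.
\STATE Let $p^{(0)}$ be uniform on $\X$.
\FOR{$t=1,\dots,T$}
\STATE Evaluate $f$ on a batch of $n$ independent draws from $p^{(t-1)}$.
\STATE Let $\alpha^{(t)}$ be a median of the $n$ values.
\STATE Fit a classifier $h^{(t)}$ to labels that compare $f$ with $\alpha^{(t)}$.
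\STATE Let $p^{(t)}(x)\propto p^{(t-1)}(x)\,(1-\eta h^{(t)}(x))$.
\ENDFOR
\RETURN the best of $n$ draws from $p^{(T)}$.
\end{algorithmic}
\end{algorithm}

The problem is to bound $p^{(T)}(x)$ from below in terms of the \emph{coverage}
of each round and the \emph{total cut} at $x$,
\[
  c_t=\sum_{y\in\X}h^{(t)}(y)\,p^{(t-1)}(y),
  \qquad
  M_T(x)=\sum_{t=1}^T h^{(t)}(x).
\]
Our approach is to note that the normalizing constant in step 6 is exactly
$1-\eta c_t$. A lower bound on the coverage is therefore already a lower bound on
$\log p^{(t)}(x)-\log p^{(t-1)}(x)$, and these differences telescope.

\subsection{Related work}

The only earlier proof of the theorem that we know is the original
one~\cite[Sec.~A.1]{HYD18}. It starts from the relative entropy regret bound of
Arora, Hazan and Kale~\cite[Thm.~2.4]{AHK12}, and applies it to the uniform
distribution on $S=\{y:M_T(y)<\nu T\}$ to bound $|S|$. It then splits the total
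weight between $S$ and its complement, and balances the two parts by choosing
$\nu=\gamma/(\eta+2)$, where $\gamma$ is the lower bound on the coverage.

The one-round calculation that we use instead is classical. It underlies the
analysis of weighted majority by Littlestone and Warmuth~\cite{LW94}, and the
relative entropy arguments of Freund and Schapire~\cite{FS99} and
of~\cite{AHK12}. The estimate of the logarithm is the one that Cesa-Bianchi,
Mansour and Stoltz~\cite{CMS07} use for the same update. To reach a regret bound
against $x$, these arguments sum over rounds and then discard the term
$-\log p^{(T)}(x)\ge0$. Here that term is the quantity of interest, so we keep
it. Our proof is thus a special case of a part of the proof of the regret bound
that~\cite{HYD18} cite, and it needs none of their later steps.

For selective classification we follow~\cite{HYD18} in combining the consistent
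selective strategy of El-Yaniv and Wiener~\cite{EW12}, Hanneke's disagreement
coefficient~\cite{Hanneke14}, and classical sampling bounds. Sparing the best
point of a batch is a form of the elitism used in evolutionary
algorithms~\cite{DeJong75}.

\subsection{Contributions}

Theorem~\ref{thm:main} proves \cite[Thm.~1]{HYD18} under the same hypotheses and
with better constants. The proof uses no regret bound, comparison distribution,
auxiliary set or tuning parameter. We claim no new multiplicative weights
technique: the contribution is that the one-round calculation suffices.

Theorem~\ref{thm:css} then gives the sample size guarantee for selective
classifiers, \cite[Thm.~3]{HYD18}, with a corrected rule for ties.
Proposition~\ref{prop:ties} shows that some correction is necessary.

\section{Cutting planes via a telescoping sum}

We first treat arbitrary classifiers (Sec.~\ref{sec:bound}), and then classifiers
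learned from the batches (Sec.~\ref{sec:css}).

\subsection{Cutting plane bound}
\label{sec:bound}

The main result is deterministic, so the classifiers may depend on the data in
any way.

\begin{restatable}{thm}{thmmain}
\label{thm:main}
Let $p^{(0)}$ be uniform on $\X$, let $\eta\in[0,1/2]$, and let
$p^{(t)}(x)\propto p^{(t-1)}(x)(1-\eta h^{(t)}(x))$ with $h^{(t)}:\X\to[0,1]$.
If $c_t\ge\gamma>0$ for $t=1,\dots,T$, then for every $x\in\X$,
\begin{equation}
\label{eq:main}
  \log p^{(T)}(x)\ \ge\ \gamma\eta T-\eta(\eta+1)M_T(x)-\log|\X|.
\end{equation}
In particular, the bound of \cite[Thm.~1]{HYD18} holds:
\begin{equation}
\label{eq:hyd}
  \log p^{(T)}(x)\ \ge\ \frac{\gamma\eta}{\eta+2}\,T-\eta(\eta+1)M_T(x)-\log(2|\X|).
\end{equation}
\end{restatable}

The reason is that round $t$ adds at least $\gamma\eta-\eta(\eta+1)h^{(t)}(x)$ to
the log-probability of $x$. Supplemental section~\ref{sec:proof-main} has the
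complete proof.

The coefficient $\gamma\eta$ is correct to first order. If $x$ is never cut and
every $c_t$ equals $\gamma$, each round adds exactly
$-\log(1-\gamma\eta)\le\gamma\eta(1+\gamma\eta)$. The proof also applies to
densities on a set of finite positive volume, with integrals for sums and
$\mathrm{vol}(\X)$ for $|\X|$.

A single step size now serves for all points.

\begin{restatable}{cor}{corfixed}
\label{cor:fixed}
In Theorem~\ref{thm:main}, take $\eta=1/2$ and put $q_T(x)=M_T(x)/(\gamma T)$. Then
\[
  \log p^{(T)}(x)\ge\Big(\frac12-\frac34\,q_T(x)\Big)\gamma T-\log|\X|
  \qquad\text{and}\qquad
  q_T(x)\ge\frac83\Big(\frac14-\frac{\log|\X|}{2\gamma T}\Big).
\]
\end{restatable}

For $q_T(x)\le1/4$ the coefficient of $\gamma T$ is at least $5/16$. In
\cite[Cor.~1]{HYD18} it is at most $1/10$, and $\eta$ is chosen as a function of
$q_T(x)$.

\subsection{Consistent selective strategy and ties at the median}
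\label{sec:css}

To apply Theorem~\ref{thm:main}, we need classifiers that have large coverage and
do not cut the minimizer. Let $\Hyp$ be a class of $\{0,1\}$-valued functions on
$\X$. We say that $\Hyp$ \emph{realizes the sublevel sets} of $f$ if it contains
$\ind{f\ge a}$ for every real $a$. Since $\X$ is finite, it then contains every
$\ind{f>a}$ as well.

\begin{defn}[Selective rules]
Given a target $g^{(t)}\in\Hyp$, the \emph{version space} $\VS^{(t)}$ consists of
the members of $\Hyp$ that agree with $g^{(t)}$ on the batch of round $t$. Its
\emph{unanimous cut} is $s^{(t)}(x)=\min_{g\in\VS^{(t)}}g(x)$.
\begin{itemize}
\item The \emph{strict rule}, used in \cite{HYD18}, takes
  $g^{(t)}=\ind{f>\alpha^{(t)}}$ and $h^{(t)}=s^{(t)}$.
\item The \emph{guarded rule} takes $g^{(t)}=\ind{f\ge\alpha^{(t)}}$ and
  $h^{(t)}(x)=s^{(t)}(x)\ind{x\ne\hat x^{(t)}}$, where $\hat x^{(t)}$ is one
  point of the batch with the smallest value of $f$.
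\end{itemize}
\end{defn}

The next quantity controls how much coverage is lost by insisting on unanimity.

\begin{defn}[Disagreement coefficient \cite{Hanneke14}]
For $\mathcal G\subseteq\Hyp$, let $\DIS(\mathcal G)$ be the set of points at which
some two members of $\mathcal G$ differ. For a distribution $p$, let
$B_p(g,r)=\{g'\in\Hyp:p(g'\ne g)\le r\}$. The \emph{disagreement coefficient} of
$g$ under $p$ is $\sup_{r>0}p(\DIS(B_p(g,r)))/r$.
\end{defn}

As in the proof of \cite[Thm.~3]{HYD18}, one number $\Delta$ must bound this
coefficient for all the targets and distributions that arise.

\begin{restatable}{thm}{thmcss}
\label{thm:css}
There is a numerical constant $C$ with the following property. Let $\Hyp$ have VC
dimension $V$ and realize the sublevel sets of $f$. Suppose that the disagreement
coefficient of $g^{(t)}$ under $p^{(t-1)}$ is always at most $\Delta$, and that
$f$ has a unique minimizer $x^*$. Let $\delta,\epsilon\in(0,1]$,
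$\gamma\in(\Delta\epsilon,1/2)$, $\kappa=\gamma-\Delta\epsilon$, and
\[
  n\ge\max\Big\{\frac C\epsilon\Big[V\log\frac1\epsilon+\log\frac{2T}\delta\Big],\
  \frac{\log(2T/\delta)}{2(1/2-\gamma)^2}\Big\}.
\]
\begin{enumerate}
\item[(a)] Under the guarded rule, with probability at least $1-\delta$,
\[
  \log p^{(T)}(x^*)\ge\min\big\{\kappa\eta T-\log|\X|,\ \log(1-\gamma)\big\}.
\]
\item[(b)] Under the strict rule, if $f$ is injective, then with probability at
least $1-\delta$,
\[
  \log p^{(T)}(x^*)\ge\min\big\{\kappa\eta T/2-\log|\X|,\ \log(\kappa/2)\big\}.
\]
\end{enumerate}
\end{restatable}

The proof (Supp.~\ref{sec:proof-css}) checks that $x^*$ is never cut, and that the
coverage stays large until $x^*$ has the stated probability.

With the same sample size, \cite[Thm.~3]{HYD18} asserts for the strict rule that
\begin{equation}
\label{eq:printed}
  \log p^{(T)}(x^*)\ge\min\Big\{\frac{\kappa\eta}{\eta+2}\,T-\log(2|\X|),\ \log(1-\gamma)\Big\}
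\end{equation}
with probability at least $1-\delta$. Part (a) implies \eqref{eq:printed} for the
guarded rule. Uniqueness of $x^*$ is implicit in \eqref{eq:printed}, since two
points cannot both have probability $1-\gamma>1/2$. The change of rule is needed
because, on a finite set, the median value can itself carry much of the mass.

\begin{restatable}{prop}{propties}
\label{prop:ties}
Let $\X=\{1,2,3\}$, $f(x)=x$, $\Hyp=\{\ind{f\ge a}:a\in\R\}$ and $\eta=1/2$, and
fix $T$. Under the strict rule, $p^{(T)}(1)\le2/3$ with probability tending to one
as $n\to\infty$. The same is true if $g^{(t)}=\ind{f\ge\alpha^{(t)}}$ and
$h^{(t)}=s^{(t)}$.
\end{restatable}

Here we may take $\Delta=3$, because each point of $\DIS(B_p(g,r))$ has mass at
most $r$. With $\gamma=1/4$, $\epsilon=1/24$ and $T=80$, the first term in
\eqref{eq:printed} is $2-\log6>0$, so \eqref{eq:printed} would give
$p^{(T)}(1)\ge3/4$. Thus the printed guarantee fails for large $n$, whether ties
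are all kept or all cut.

\section{Discussion}

Linear convergence of optimization by classification follows from the formula for
the normalizing constant of one update. The statistical work for a particular
classifier is then to bound its coverage and its cuts at the optimum. We have done
this for exact selective classification. We have not re-examined the bootstrap and
agnostic error estimates of~\cite{HYD18}, although \eqref{eq:main} can replace
\eqref{eq:hyd} wherever the latter is used.

\appendix

\section{Supplementary materials}

\subsection{Cutting plane bound}
\label{sec:proof-main}

\thmmain*
\begin{proof}
For $0\le u\le1/2$ we have $u\le-\log(1-u)\le u+u^2$, because
$0\le\sum_{k\ge2}u^k/k\le\frac{u^2}{2(1-u)}\le u^2$. The normalizing constant in
round $t$ is $\sum_y p^{(t-1)}(y)(1-\eta h^{(t)}(y))=1-\eta c_t$. Write
$h=h^{(t)}(x)$. Since $h,c_t\in[0,1]$,
\[
  \log\frac{p^{(t)}(x)}{p^{(t-1)}(x)}
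  =\log(1-\eta h)-\log(1-\eta c_t)
  \ \ge\ -\eta h-\eta^2h^2+\eta c_t
  \ \ge\ \gamma\eta-\eta(\eta+1)h.
\]
Sum over $t=1,\dots,T$ and use $p^{(0)}(x)=1/|\X|$.
\end{proof}

\corfixed*
\begin{proof}
The first inequality is \eqref{eq:main} at $\eta=1/2$. The second follows from the
first and $p^{(T)}(x)\le1$.
\end{proof}

\subsection{Convergence rates for selective classifiers}
\label{sec:proof-css}

This section uses three classical facts, none of which enters
Theorem~\ref{thm:main}.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding63}. If a set has probability at
most $\gamma<1/2$, then the chance that it receives at least half of $n$
independent draws is at most $\exp(-2n(1/2-\gamma)^2)$.
\item \emph{Sauer's lemma} \cite{Sauer72,BEHW89}. A class of VC dimension $V\ge1$
has at most $(em/V)^V$ restrictions to any set of $m\ge V$ points.
\item \emph{The $\epsilon$-net theorem} \cite{HW87,BEHW89}. There is a numerical
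constant $C_0$ such that the following holds for every distribution on $\X$, every
family of subsets of VC dimension at most $d$, where $d\ge1$, and all
$r,\beta\in(0,1/2]$. If $n\ge C_0r^{-1}[d\log(1/r)+\log(1/\beta)]$, then with
probability at least $1-\beta$, a sample of $n$ independent draws meets every
member of the family whose probability exceeds $r$.
\end{itemize}

\thmcss*
\begin{proof}
The case $|\X|=1$ is trivial. Otherwise $\Hyp$ contains some $g'\ne g^{(1)}$, so
$V\ge1$. Taking $r=p^{(0)}(g'\ne g^{(1)})>0$ in the definition of the disagreement
coefficient gives $\Delta\ge1$, and hence $\epsilon<1/2$. Within round $t$ we write
$p=p^{(t-1)}$ and drop the superscript $(t)$ from the other symbols.

\smallskip\noindent\emph{The minimizer is never cut.}
We have $h\le s\le g$, since $g\in\VS$. Under the strict rule $g(x^*)=0$. Under the
guarded rule, either $x^*$ is in the batch and equals $\hat x$, or
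$f(x^*)<f(\hat x)\le\alpha$ and $g(x^*)=0$. So $M_T(x^*)=0$. It follows from the
update that $p^{(t)}(x^*)$ is nondecreasing in $t$, and that
$p^{(t)}(x^*)\ge p^{(t)}(x)$ for all $x$ and $t$.

\smallskip\noindent\emph{The batches are representative.}
Conditionally on the earlier rounds, each of the following fails with probability
at most $\delta/(2T)$:
\begin{enumerate}
\item[(i)] $p(f\ge\alpha)\ge\gamma$;
\item[(ii)] all $g_1,g_2\in\Hyp$ that agree on the batch satisfy
$p(g_1\ne g_2)\le\epsilon/2$.
\end{enumerate}
For (i), let $U$ be the largest set of the form $\{f\ge a\}$ with $p(U)<\gamma$,
possibly empty. If (i) fails, then $\{f\ge\alpha\}\subseteq U$, so $U$ receives at
least half of the batch, and Hoeffding's inequality applies. For (ii), Sauer's
lemma shows that the sets $\{g_1\ne g_2\}$ have at most $(10e)^{2V}<2^{10V}$ traces
on any $10V$ points. Apply the $\epsilon$-net theorem to these sets with $d=10V$,
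$r=\epsilon/2$ and $\beta=\delta/(2T)$. Since $\log(2/\epsilon)\le2\log(1/\epsilon)$,
the constant $C=40C_0$ suffices. We use pairs in (ii) because the target $g$
depends on the batch.

With probability at least $1-\delta$, both statements hold in all rounds, and we
assume this from now on. By (ii), $\VS\subseteq B_p(g,\epsilon)$. Since $s=g$
outside $\DIS(\VS)$,
\begin{equation}
\label{eq:abstain}
  p(s\ne g)\le\Delta\epsilon.
\end{equation}

\smallskip\noindent\emph{Part (a).}
We may assume that $p^{(T)}(x^*)<1-\gamma$, so that $p(x^*)<1-\gamma$ in every
round. We claim that $A=\{f\ge\alpha\}\setminus\{\hat x\}$ has $p(A)\ge\gamma$.
\begin{itemize}
\item If $f(\hat x)<\alpha$, this is (i).
\item If $f(\hat x)=\alpha$ and $\hat x=x^*$, then $p(A)=1-p(x^*)>\gamma$.
\item If $f(\hat x)=\alpha$ and $\hat x\ne x^*$, then $g$ agrees on the batch with
the constant function $1\in\Hyp$. By (ii),
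$p(\hat x)\le p(x^*)\le p(f<\alpha)\le\epsilon/2$, so $p(A)\ge1-\epsilon>\gamma$.
\end{itemize}
On $A$ we have $h=s$ and $g=1$, so \eqref{eq:abstain} gives $c_t\ge\kappa$ in every
round. Now apply Theorem~\ref{thm:main} at $x^*$.

\smallskip\noindent\emph{Part (b).}
We may assume that $p^{(T)}(x^*)<\kappa/2$. The set $\{f=\alpha\}$ has at most one
point, so $p(f=\alpha)\le p(x^*)<\kappa/2$. By (i) and \eqref{eq:abstain},
$c_t\ge\gamma-\kappa/2-\Delta\epsilon=\kappa/2$ in every round. Again apply
Theorem~\ref{thm:main} at $x^*$.
\end{proof}

The proof is unchanged if the version space must also agree with $g^{(t)}$ on
earlier batches, since this only shrinks it and keeps $g^{(t)}$ in it.

\subsection{Ties at the median}

\propties*
\begin{proof}
Only finitely many distributions can arise in $T$ rounds, and each has full
support. By the law of large numbers, the following statements about batches hold
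together with probability tending to one. Every batch contains all three points,
so $h^{(t)}=g^{(t)}$.

Under the strict rule, suppose that $p^{(t-1)}\propto(1,1,2^{-(t-1)})$. Points $1$
and $3$ each have mass below $1/2$, so the median is $2$ and only point $3$ is cut.
By induction $p^{(T)}\propto(1,1,2^{-T})$, and $p^{(T)}(1)<1/2$.

With targets $\ind{f\ge\alpha^{(t)}}$, the first median is $2$, which gives
$p^{(1)}=(\frac12,\frac14,\frac14)$. From this distribution the median is at most
$2$. Hence either every point is cut and nothing changes, or $\{2,3\}$ is cut and
the distribution becomes $(\frac23,\frac16,\frac16)$. From the latter the median is
$1$, every point is cut, and nothing changes again.
\end{proof}

\end{document}
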